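# Sharp Margin Bounds for Model Selection among Hilbertian Metrics on Probability Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Hein and Bousquet constructed Hilbertian metrics on probability measures by comparing densities pointwise, and proposed to choose among them by model selection. We determine how much this can enlarge the hard margin of an SVM, with all kernels bounded by one. If such a metric has margin $\gamma$ and its square is an $f$-divergence, then the total variation kernel has margin at least $(1-o(1))\,\gamma/\sqrt{\log(1/\gamma)}$ as $\gamma\to0$. For histograms with an unbounded number of bins we prove that no positive definite kernel fixed before seeing the data improves this guarantee by more than a constant factor. In the same setting the best fixed kernel, which may depend on $\gamma$, loses in the worst case a factor $(\frac1\pi\log\log(1/\gamma)+O(1))^{1/2}$ against the one-parameter family of Hein and Bousquet. Against their two-parameter family the worst-case loss of every fixed kernel is infinite.

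## 1 Introduction

Kernels on probability measures are a standard tool for classifying histogram data such as texts and images. Hein and Bousquet [7], continuing [8], showed that the kernels of the Hellinger, Jensen-Shannon, symmetric $\chi^2$ and total variation metrics belong to a single family $K_{\alpha|1}$, and chose $\alpha$ by cross-validation. One can try to improve on this in two opposite directions: by enlarging the family, or by finding one kernel which makes the selection unnecessary. In this paper we determine how far one can go in both.

We compare positive definite (pd) kernels bounded by one through their hard margins. A kernel of the integral form used in [7] is called *monotone* if its squared metric is an $f$-divergence. All $K_{\alpha|1}$ are monotone. Suppose that some kernel in a family separates the data with a small margin $\gamma$, and put $L=\log(1/\gamma)$. We prove the following.

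- If the family consists of monotone kernels, then the total variation kernel, also known as histogram intersection, loses at most a factor $(1+o(1))\sqrt L$. This holds on every probability space, and the constant one cannot be lowered. Every other $K_{\alpha|1}$ can lose exponentially.
- Against the family of all monotone kernels, every kernel fixed in advance loses a factor $\sqrt{L/12}$ in the worst case. The fixed kernel need not be covariant, additive or continuous.
- Against the family $K_{\alpha|1}$, the optimal worst-case loss is $(\frac1\pi\log L+O(1))^{1/2}$. Against the two-parameter family $K_{\alpha|\beta}$ it is infinite.

In the last two statements the number of bins is not bounded, and the fixed kernel may depend on $\gamma$.

The closest earlier comparisons rest on inclusions between reproducing kernel Hilbert spaces [1]. For translation invariant kernels, such an inclusion holds exactly when one spectral measure has a bounded density with respect to the other [15, Proposition 3.1]. With the spectra computed by Vedaldi and Zisserman [14], this shows that total variation dominates $\chi^2$ and Jensen-Shannon up to constants. The argument fails for the Hellinger kernel, whose spectrum is an atom, and it is not uniform in $\alpha$. Inequalities between divergences, see e.g. [13], compare single distances and do not control margins. Margin bounds valid for arbitrary kernels go back to [2, 4], who treat combinatorial concept classes. We do not know of earlier bounds of this type for the families considered here.

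Sections 2 and 3 collect the facts we need on margins and on kernels on $\mathbb R_+$. Section 4 treats the total variation kernel and its Gaussian transform. Section 5 determines the optimal loss against any family of monotone kernels up to an absolute constant, and Section 6 treats the three families above.

## 2 Hilbertian Metrics and Margins

Let $\mathcal M_+^1(\mathcal X)$ be the set of probability measures on a measurable space $\mathcal X$. A pd kernel $K$ on this set has a feature map $\Phi$ and induces the Hilbertian (semi)-metric $D(P,Q)=\|\Phi(P)-\Phi(Q)\|$. For finitely many real coefficients $c=(c_P)$ we write
$$\|c\|_K^2=\sum_{P,Q}c_Pc_QK(P,Q)=\Big\|\sum_Pc_P\Phi(P)\Big\|^2 .$$

**Definition 2.1** *A training set is a pair $Z=(A,B)$ of disjoint, finite, non-empty subsets of $\mathcal M_+^1(\mathcal X)$. A vector $c$ on $A\cup B$ is admissible if it is non-negative on $A$ with sum $1/2$ and non-positive on $B$ with sum $-1/2$. The margin $\rho_K(Z)$ is the minimum of $\|c\|_K$ over admissible $c$.*

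This is half the distance between the convex hulls of $\Phi(A)$ and $\Phi(B)$, that is, the margin of the SVM with offset [3]. It depends only on $D$. If $F=\langle e,\Phi(\cdot)\rangle$ with $\|e\|\le1$, then clearly
$$\rho_K(Z)\ge\tfrac12\big(\min_AF-\max_BF\big).\tag{1}$$

**Definition 2.2** *Let $\mathcal F$ be a family of pd kernels on $\mathcal M_+^1(\mathbb N)$ and $0<\gamma\le1/2$. Let $\mathcal Z_{\mathcal F}(\gamma)$ consist of the training sets $Z$ with $\rho_K(Z)\ge\gamma$ for some $K\in\mathcal F$. The gain of model selection in $\mathcal F$ is*
$$G_{\mathcal F}(\gamma)=\inf_{K^*}\ \sup_{Z\in\mathcal Z_{\mathcal F}(\gamma)}\frac{\gamma}{\rho_{K^*}(Z)},$$
*where $K^*$ ranges over all pd kernels on $\mathcal M_+^1(\mathbb N)$ with $K^*(P,P)\le1$ for all $P$.*

Thus $G_{\mathcal F}(\gamma)$ is the worst-case loss of the best fixed kernel. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute.

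## 3 Monotone Positive Definite Kernels on $\mathbb R_+$

A *basis kernel* is a continuous pd kernel $k$ on $\mathbb R_+$ with $k(1,1)=1$ and $k(au,av)=a\,k(u,v)$ for all $a\ge0$.

**Theorem 3.1 (Fuglede [5], see [7, Corollary 3.1])** *The basis kernels are exactly the functions*
$$k(u,v)=\int_{\mathbb R}u^{1/2+i\lambda}v^{1/2-i\lambda}\,d\kappa(\lambda),\tag{2}$$
*where $\kappa$ is a symmetric probability measure on $\mathbb R$.*

We call $\kappa$ the spectral measure. As in [14] we write $k(u,v)=\sqrt{uv}\,\phi(\log(u/v))$ for $u,v>0$, where $\phi(t)=\int e^{i\lambda t}d\kappa(\lambda)$. The associated covariant kernel of [7] is
$$K(P,Q)=\int_{\mathcal X}k(p(x),q(x))\,d\mu(x),\qquad D^2=2-2K,\tag{3}$$
where $p,q$ are the densities with respect to any dominating measure $\mu$. Note that $K(P,P)=1$. Two different Dirac measures have margin $1/\sqrt2$, so $\mathcal Z_{\mathcal F}(\gamma)$ is non-empty for every non-empty family of such kernels.

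**Definition 3.1** *A basis kernel $k$ and its kernel $K$ are monotone if $u\mapsto k(u,1)$ is concave.*

Equivalently, $f(u)=u+1-2k(u,1)$ is convex. Then $D^2$ is the $f$-divergence of $f$, so that merging bins or applying a Markov kernel never increases distances [10].

For $L>0$ and $\omega\in\mathbb R$ we measure the mass of $\kappa$ near $\omega$, at resolution $1/L$, by
$$\sigma_L(\kappa,\omega)=\int\operatorname{sinc}^2\frac{L(\lambda-\omega)}2\,d\kappa(\lambda)=\frac1L\int\Big(1-\frac{|t|}L\Big)_+\phi(t)\cos(\omega t)\,dt,\tag{4}$$
where $\operatorname{sinc}t=(\sin t)/t$.

**Lemma 3.1** *A basis kernel is monotone if and only if the distribution $w=\phi/4-\phi''$ is a non-negative measure. In this case:*

1. *$k(u,v)\ge\min\{u,v\}$;*
2. *$w([a,b])\le1+(b-a)/4$;*
3. *$\sigma_L(\kappa,\omega)\le\min\{1,4/\omega^2\}$ for $L\ge2$.*

**Proof:** The first two derivatives of $k(u,1)$ are $u^{-1/2}(\phi/2+\phi')(\log u)$ and $-u^{-3/2}w(\log u)$. This gives the equivalence.

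A monotone kernel satisfies $k(u,1)\ge-\sqrt u$, so the concave function $k(\cdot,1)$ cannot have a negative slope. Hence $k$ is non-decreasing in each variable, which gives 1. It also gives $\phi/2+\phi'\ge0$. Since $\phi$ is even, $|\phi'|\le\phi/2\le1/2$, and integrating $w$ yields 2.

For 3, put $\Lambda(t)=(1-|t|/L)_+$. The three terms of $(\Lambda\phi)''=\Lambda\phi''+2\Lambda'\phi'+\Lambda''\phi$ have total variation at most $L+1$, $2$ and $4/L$. Their sum is at most $4L$. Two integrations by parts in (4) give the bound $4/\omega^2$, and the bound $1$ is trivial. □

We now recall the family of [7]. Let $M_\alpha(u,v)=((u^\alpha+v^\alpha)/2)^{1/\alpha}$, extended by continuity, and let $M_\infty=\max$. With the normalization $d^2(u,0)=u$,
$$d^2_{\alpha|\beta}=\frac{M_\alpha-M_\beta}{M_\alpha(1,0)-M_\beta(1,0)},\qquad k_{\alpha|\beta}(u,v)=\tfrac12\big(u+v-d^2_{\alpha|\beta}(u,v)\big),$$
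where $k_{1|1}$ is defined as a limit. By [5] and [7, Theorem 3.2], the following are basis kernels: $k_{\infty|\beta}$ for $1\le\beta<\infty$, and
$$k_\alpha:=k_{\alpha|1},\qquad\alpha\in\mathcal A:=(-\infty,-1]\cup[\tfrac12,\infty].$$
The values $\alpha=-1,\frac12,1,\infty$ give $\chi^2$, Hellinger, Jensen-Shannon and total variation. In particular $k_{1/2}=\sqrt{uv}$ has spectral measure $\delta_0$, and $k_\infty=\min\{u,v\}$ has spectral density $2/(\pi(1+4\lambda^2))$.

**Lemma 3.2** *All $k_\alpha$, $\alpha\in\mathcal A$, are monotone. For $\alpha\neq1/2$ the spectral measure has a density $g_\alpha$. If $\alpha=\frac12+\delta$ with $0<\delta\le\frac14$, then*
$$\Big|g_\alpha(\lambda)-\frac{\delta}{\pi(\delta^2+\lambda^2)}\Big|\le\frac C{1+\lambda^2}.$$
*If $\alpha\notin[\frac12,\frac34]$, then $g_\alpha(\lambda)\le C/(1+\lambda^2)$.*

**Proof:** The function $y(t)=M_\alpha(e^{t/2},e^{-t/2})=\cosh(\alpha t/2)^{1/\alpha}$ satisfies $y/4-y''=\frac{1-\alpha}4\cosh(\alpha t/2)^{1/\alpha-2}$. Therefore
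$$w_\alpha(t)=b_\alpha\cosh(\alpha t/2)^{1/\alpha-2},\qquad b_\alpha=\frac{1-\alpha}{4(1-2M_\alpha(1,0))}>0,$$
with the limiting cases $b_1=1/(4\log2)$ and $w_\infty=\delta_0$. This proves monotonicity.

For $\alpha\ne1/2$ the measure $w_\alpha$ is finite. Writing $\hat w(\lambda)=\int e^{-i\lambda t}dw(t)$, Fourier transformation gives
$$g_\alpha(\lambda)=\frac{2\hat w_\alpha(\lambda)}{\pi(1+4\lambda^2)}.$$
If $\alpha\notin[\frac12,\frac34]$ is finite, then $1/\alpha-2\le-2/3$ and $b_\alpha\le C|\alpha|$. Hence $w_\alpha$ has mass $O(1)$, as does $w_\infty$. This proves the last claim.

In the remaining case
$$w_\alpha(t)=b_\alpha2^{2\delta/\alpha}\,e^{-\delta|t|}\,(1+e^{-\alpha|t|})^{-2\delta/\alpha},\qquad b_\alpha2^{2\delta/\alpha}=\tfrac14+O(\delta).$$
Thus $\|w_\alpha-\frac14e^{-\delta|t|}\|_1=O(1)$ and $\hat w_\alpha=\delta/(2(\delta^2+\lambda^2))+O(1)$. Omitting the factor $(1+4\lambda^2)^{-1}$ from the main term of $g_\alpha$ changes it by at most $4\delta/(\pi(1+4\lambda^2))$. □

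## 4 The Total Variation Kernel

In this section $\mathcal X$ is arbitrary. As in [7], we use the kernels first directly and then inside a Gaussian.

### 4.1 The Direct Kernel

**Theorem 4.1** *Let $K$ be monotone, $\sum_P|c_P|\le1$ and $0<\eta<1$. Then*
$$\|c\|_K\le\sqrt{1+\log(1/\eta)}\;\|c\|_{K_\infty}+2\eta.\tag{5}$$
*Consequently, if $\rho_K(Z)\ge\gamma$ and $L=\log(1/\gamma)>2$, then*
$$\rho_{K_\infty}(Z)\ge\frac{(1-2/L)\,\gamma}{\sqrt{1+L+\log L}}.\tag{6}$$

The idea is that at each point of $\mathcal X$ only a bounded range of ratios of densities matters. On this range we use Schur's test, as in the proof of Hilbert's inequality [6, Chapter IX].

**Proof:** We may assume that $\phi$ is smooth. Indeed, convolving $\phi$ with a narrow Gaussian and normalizing at $0$ preserves positive definiteness and $w\ge0$. The resulting kernels converge to $K$ by dominated convergence.

Let $\Psi$ be a feature map of $k$. Fix $x\in\mathcal X$, write $p=p(x)$ for the density of $P$, and put $m=\sum_P|c_P|\,p$. We claim
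$$\Big\|\sum_Pc_P\Psi(p)\Big\|\le\sqrt{1+\log(1/\eta)}\Big(\sum_{P,Q}c_Pc_Q\min\{p,q\}\Big)^{1/2}+2\eta\sqrt m.\tag{7}$$
For $m=0$ the left side vanishes. Otherwise let $a=\eta^2m$ and $b=m/\eta^2$, and split
$$\Psi(p)=\Psi(p\wedge a)+\big[\Psi(p\wedge b)-\Psi(p\wedge a)\big]+\big[\Psi(p)-\Psi(p\wedge b)\big].$$
The first terms contribute at most $\sqrt a=\eta\sqrt m$. The third term vanishes unless $p>b$, and then its squared norm is at most $p-b\le p^2/b$ by Lemma 3.1. So the third terms contribute at most $m/\sqrt b=\eta\sqrt m$.

For the middle terms put $h(u)=\sum_Pc_P1_{u<p}$. Since $\partial_u\partial_vk=(uv)^{-1/2}w(\log(u/v))$, the squared norm of their contribution is
$$\int_a^b\!\!\int_a^bh(u)h(v)\frac{w(\log(u/v))}{\sqrt{uv}}\,du\,dv\le\int_a^bh(u)^2\int_a^bw(\log(u/v))\frac{dv}v\,du.$$
Here we used that $w$ is even and non-negative, and that $2h(u)h(v)\le h(u)^2\sqrt{u/v}+h(v)^2\sqrt{v/u}$. By Lemma 3.1 the inner integral is at most $1+\frac14\log(b/a)=1+\log(1/\eta)$. Moreover $\int_0^\infty h^2=\sum c_Pc_Q\min\{p,q\}$. This proves (7).

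Taking $L_2(\mu)$-norms in (7) and using $\int m\,d\mu\le1$ gives (5). For (6), apply (5) with $\eta=\gamma/L$ to the admissible $c$ which minimizes $\|c\|_{K_\infty}$. □

The leading constant is sharp, and no other member of the family can take the place of $K_\infty$.

**Proposition 4.1**

1. *There are training sets $Z_N$ on $2N$ points with $\gamma_N:=\rho_{K_{1/2}}(Z_N)\to0$ and $\rho_{K_\infty}(Z_N)\sim\gamma_N/\sqrt{\log(1/\gamma_N)}$.*
2. *For each finite $\alpha\in\mathcal A$ there are constants $c_\alpha,C_\alpha>0$ and training sets $Z_n$ on two points with $\rho_{K_\infty}(Z_n)\ge c_\alpha/n$ and $\rho_{K_\alpha}(Z_n)\le C_\alpha2^{-n}$.*

**Proof:** 1. Let $p_j=z/j^2$ for $1\le j\le N$, where $z\in[6/\pi^2,1]$ is the normalizing constant. Let $A$ consist of the cyclic shifts of this histogram on the first $N$ points, and $B$ of its cyclic shifts on the other $N$ points. By symmetry and convexity the margin is attained at the two barycenters, so that $\rho_K^2=\frac1{2N}\sum_{j,l}k(p_j,p_l)$. Hence
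$$\gamma_N^2=\frac z{2N}\Big(\sum_{j\le N}\frac1j\Big)^2\sim\frac{z\log^2N}{2N},\qquad\rho_{K_\infty}^2=\frac z{2N}\sum_{j\le N}\frac{2j-1}{j^2}\sim\frac{z\log N}N.$$
The ratio of these is asymptotic to $\frac12\log N\sim\log(1/\gamma_N)$.

2. Identify $s$ with the measure $(s,1-s)$. For some $0<r<1/4$ the function $K_\alpha(s,t)$ extends holomorphically to a neighborhood of the closed polydisc of radius $2r$ around $(\frac12,\frac12)$. Let $C_\alpha^2$ bound it there. Label the points $s_j=\frac12+jr/n$, $0\le j\le n$, alternately.

The vector $c_j=(-1)^j2^{-n}\binom nj$ is admissible. The number $\|c\|_{K_\alpha}^2$ is $4^{-n}(r/n)^{2n}$ times an average of $\partial_s^n\partial_t^nK_\alpha$ over $[\frac12,\frac12+r]^2$. By Cauchy's estimate this derivative is at most $C_\alpha^2(n!)^2r^{-2n}$ in modulus, which gives the bound for $K_\alpha$.

For $K_\infty$ we have $D^2(s,t)=2|s-t|$. So the $n$ increments $\Phi(s_j)-\Phi(s_{j-1})$ are orthogonal and have length $\sqrt{2r/n}$. Taking their normalized alternating sum as $e$ in (1) gives margin at least $\sqrt{r/2}/n$. □

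### 4.2 The Gaussian Transform

For a width $T>0$ let $K^{(T)}=e^{-D^2/T}$. If the width is fixed, the loss of total variation is still smaller than every power of the inverse margin.

**Theorem 4.2** *For $T>0$ and $0<\theta<1$ there is a constant $C_{T,\theta}$ such that, for all monotone $K$ and all training sets $Z$,*
$$\rho_{K^{(T)}}(Z)\le C_{T,\theta}\;\rho_{K_\infty^{(T)}}(Z)^{1-\theta}.$$

We use the Hellinger transforms
$$H_z(P,Q)=\int_{pq>0}p^{1/2+iz}q^{1/2-iz}\,d\mu .$$
By the inequality of arithmetic and geometric means, they are bounded by one and continuous on $|\operatorname{Im}z|\le\frac12$, and holomorphic inside. For real $z$ they are Hermitian pd kernels, and $K=\int H_\lambda\,d\kappa(\lambda)$.

**Proof:** Fix an admissible $c$ and $n\ge1$. For $z\in\mathbb C^n$ and $y\in\mathbb R^n$ with $|\operatorname{Im}z|_\infty,|y|_\infty\le\frac12$, put
$$S(z)=\sum_{P,Q}c_Pc_Q\prod_{l=1}^nH_{z_l}(P,Q),\qquad F(z)=\frac{S(z)}{\prod_l(z_l+i)^2},\qquad J(y)=\int_{\mathbb R^n}|F(\xi+iy)|\,d\xi.$$
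Then $|S|\le1$, and $S\ge0$ on $\mathbb R^n$. The pointwise power $K^n$ satisfies $\|c\|^2_{K^n}=\int S\,d\kappa^{\otimes n}$. Direct integration gives $J(y)\le(2\pi)^n$, and the spectral density of $k_\infty$ gives $J(0)\le(2\pi)^n\|c\|_{K_\infty^n}^2$.

Let $r=\theta/2$ and $|y|_\infty\le r$. For compactly supported $g$ with $|g|\le1$, apply the three lines theorem to $\zeta\mapsto\int F(\xi+\zeta y/\theta)g(\xi)\,d\xi$ on $0\le\operatorname{Im}\zeta\le1$. Evaluating at $\zeta=i\theta$ and taking the supremum over $g$, we obtain
$$J(y)\le J(0)^{1-\theta}J(y/\theta)^\theta\le(2\pi)^n\|c\|_{K_\infty^n}^{2(1-\theta)}.$$

Lemma 3.1 with $L=2$ gives
$$\kappa([\xi_l-1,\xi_l+1])\le\frac8{1+\xi_l^2}\le\frac{18}{|\xi_l+iy_l+i|^2}.$$
We bound $S(\lambda)$ by the mean of $|S|$ over the polydisc of radius $r$ around $\lambda$, and integrate with respect to $\kappa^{\otimes n}$. This yields
$$\|c\|_{K^n}^2\le\Big(\frac{18}{\pi r^2}\Big)^n\int_{[-r,r]^n}J(y)\,dy\le\Big(\frac{144}\theta\Big)^n\|c\|_{K_\infty^n}^{2(1-\theta)}.$$

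Finally $K^{(T)}=\sum_n\pi_nK^n$ with $\pi_n=e^{-2/T}(2/T)^n/n!$. The term $n=0$ does not contribute, since $\sum c_P=0$. Hölder's inequality gives
$$\|c\|^2_{K^{(T)}}\le\Big(\sum_n\pi_n(144/\theta)^{n/\theta}\Big)^\theta\,\|c\|_{K_\infty^{(T)}}^{2(1-\theta)},$$
and the series converges. It remains to minimize the right side over $c$. □

## 5 The Gain of Model Selection

From now on $\mathcal X=\mathbb N$ and $L=\log(1/\gamma)$. Let $\mathcal F$ be a non-empty family of kernels (3), which we identify with their spectral measures. Put
$$\omega_j=\frac{2\pi j}L,\qquad\sigma_j=\sup_{\kappa\in\mathcal F}\sigma_L(\kappa,\omega_j),\qquad\Sigma_{\mathcal F}(L)=\sum_{j\in\mathbb Z}\sigma_j.$$
Since $\sum_j\operatorname{sinc}^2(t-\pi j)=1$, we have $1\le\Sigma_{\mathcal F}(L)\le|\mathcal F|$. One can read $\Sigma_{\mathcal F}(L)$ as the effective number of kernels in $\mathcal F$. It has the form of Shtarkov's sum from universal coding [12].

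**Theorem 5.1** *There are absolute constants $C,\gamma_0>0$ such that, for every non-empty family $\mathcal F$ of monotone kernels and every $\gamma\le\gamma_0$,*
$$\Big(1-\frac2L\Big)\Sigma_{\mathcal F}(L)\le G_{\mathcal F}(\gamma)^2\le C\,\Sigma_{\mathcal F}(L).$$

We need one lemma for each inequality.

### 5.1 The Lower Bound

To deal with an arbitrary kernel, we draw histograms with independent bin heights and let the two classes perturb the law of each bin in opposite directions. An orthogonal expansion in the manner of Hoeffding [9] then shows that one feature map cannot respond strongly to many different perturbations.

**Lemma 5.1** *Let $\nu$ be a compactly supported probability measure on $\mathbb R_+$ with mean one. Let $h_1,\dots,h_n$ be bounded measurable real functions with*
$$\int h_j\,d\nu=0,\qquad\int\Big(\sum_jb_jh_j\Big)^2d\nu\le\sum_jb_j^2\quad\text{for all }b\in\mathbb R^n.\tag{8}$$
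*Let $k^1,\dots,k^n$ be basis kernels of members of $\mathcal F$, and define $a_j\geq0$ by*
$$a_j^2=\iint k^j(u,v)h_j(u)h_j(v)\,d\nu(u)\,d\nu(v).$$
*If $a_j>\gamma\max\{1,\sup|h_j|\}$ for all $j$, then $G_{\mathcal F}(\gamma)^2\ge\sum_ja_j^2$.*

**Proof:** We may assume that $\nu$ has finite support, so that no question of measurability arises. To see this, partition the support into short intervals. Move the mass of each interval to its barycenter and replace $h_j$ by its average there. This preserves the mean and (8), and does not increase $\sup|h_j|$. By uniform continuity of $k^j$ on compact sets it changes $a_j$ arbitrarily little.

Let $K^*$ be any pd kernel with a feature map $\|\Phi\|\le1$. Let $\rho\le1$ be the infimum of its margins on $\mathcal Z_{\mathcal F}(\gamma)$. Choose $\gamma'>\gamma$ so close to $\gamma$ that $\varepsilon_j=\gamma'/a_j$ satisfies $\varepsilon_j\le1$ and $\varepsilon_j|h_j|\le1$ for all $j$.

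*The training sets.* For $u\in(\operatorname{supp}\nu)^N$ let $P_u$ be the probability measure on $\{1,\dots,N\}$ proportional to $u$, with $P_0=\delta_1$. For signs $s\in\{\pm1\}^N$ define the probability measure
$$\nu_{j,s}=\bigotimes_{x=1}^N(1+\varepsilon_js_xh_j)\,\nu.$$
Let $\Psi_j$ be a feature map of $k^j$. Then $e_j=a_j^{-1}\int h_j\Psi_j\,d\nu$ is a unit vector. The function $f_j=\langle e_j,\Psi_j(\cdot)\rangle$ is continuous and satisfies $\int f_jh_j\,d\nu=a_j$. By homogeneity, $P\mapsto(N^{-1/2}\Psi_j(Np(x)))_x$ is a feature map of the kernel (3) built from $k^j$. Hence
$$F_{j,s}(P)=\frac1N\sum_{x=1}^Ns_xf_j(Np(x))$$
is its inner product with a unit vector. Put $A_{j,s}=\{P_u:F_{j,s}(P_u)\ge\gamma\}$. Since $F_{j,-s}=-F_{j,s}$, inequality (1) shows that $(A_{j,s},A_{j,-s})\in\mathcal Z_{\mathcal F}(\gamma)$ whenever both sets are non-empty.

Let $\eta_{j,s}=\nu_{j,s}\{u:P_u\notin A_{j,s}\}$. Draw $s$ uniformly and then $u$ from $\nu_{j,s}$. The pairs $(s_x,u_x)$ are i.i.d. with $E\,u_x=1$ and $E\,s_xf_j(u_x)=\varepsilon_ja_j=\gamma'$. By the law of large numbers and the uniform continuity of $f_j$ on compact sets, $F_{j,s}(P_u)\to\gamma'$ in probability. Therefore $E_s\eta_{j,s}\to0$ as $N\to\infty$.

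*The margin of $K^*$.* Let $m_{j,s}=\int\Phi(P_u)\,d\nu_{j,s}(u)$. If $A_{j,s}$ is non-empty, then $m_{j,s}$ lies within $2\eta_{j,s}$ of the convex hull of $\Phi(A_{j,s})$. Thus
$$\rho\le\tfrac12\|m_{j,s}-m_{j,-s}\|+\eta_{j,s}+\eta_{j,-s}.\tag{9}$$
This also holds if one of the two sets is empty, because its $\eta$ is then one.

For $S\subset\{1,\dots,N\}$ put $h_{j,S}(u)=\prod_{x\in S}h_j(u_x)$ and $\Phi_{j,S}=\int\Phi(P_u)h_{j,S}(u)\,d\nu^{\otimes N}(u)$. Expanding the product measure gives
$$m_{j,s}=\sum_S\varepsilon_j^{|S|}\Big(\prod_{x\in S}s_x\Big)\Phi_{j,S}.$$
Consequently
$$\tfrac14E_s\|m_{j,s}-m_{j,-s}\|^2=\sum_{|S|\text{ odd}}\varepsilon_j^{2|S|}\|\Phi_{j,S}\|^2\le\varepsilon_j^2\sum_{S\ne\emptyset}\|\Phi_{j,S}\|^2.\tag{10}$$

Let $\Gamma$ be the Gram matrix of the $h_j$, so that $0\preceq\Gamma\preceq I$ by (8). Since the $h_j$ have mean zero, functions $h_{j,S}$ with different $S$ are orthogonal. For fixed $S\ne\emptyset$ their Gram matrix is a principal submatrix of $\Gamma^{\otimes|S|}$, and hence is $\preceq I$. Bessel's inequality, applied to each coordinate of $\Phi$, now yields
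$$\sum_j\sum_{S\neq\emptyset}\|\Phi_{j,S}\|^2\le\int\|\Phi(P_u)\|^2\,d\nu^{\otimes N}\le1.$$
Combining this with (9) and (10) and letting $N\to\infty$, we get $\rho^2\sum_j\varepsilon_j^{-2}\le1$. Finally let $\gamma'\downarrow\gamma$. □

We can now prove the lower bound of Theorem 5.1.

**Proof:** Assume $L\ge2$. Let $\nu$ have density $1/(Lu^2)$ on $[1,e^L]$. This part has mass $\tau\le1/L$, and we put the remaining mass at $0$. The mean of $\nu$ is one.

The functions $\chi_j(t)=\cos\omega_jt+\sin\omega_jt$, $j\in\mathbb Z$, are orthonormal with respect to $dt/L$ on $[-L/2,L/2]$. Put
$$h_j(u)=\sqrt{(1-\tau)u}\;\chi_j(\log u-L/2),\qquad1\le u\le e^L,$$
and choose $h_j(0)$ so that $\int h_j\,d\nu=0$. For $h=\sum b_jh_j$ we have $\int_{u>0}h^2d\nu=(1-\tau)\sum b_j^2$. By Cauchy-Schwarz, $(1-\tau)h(0)^2\le\tau\sum b_j^2$. This proves (8) and also $|h_j(0)|\le1$. Hence
$$\max\{1,\sup|h_j|\}\le\sqrt{2(1-\tau)/\gamma}.$$

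Next, a direct calculation gives
$$\Big|\frac1L\int_{-L/2}^{L/2}e^{i\lambda t}\chi_j(t)\,dt\Big|^2=\frac12\operatorname{sinc}^2\frac{L(\lambda-\omega_j)}2+\frac12\operatorname{sinc}^2\frac{L(\lambda+\omega_j)}2.$$
If $k^j$ has spectral measure $\kappa$, then (2) and the symmetry of $\kappa$ give $a_j^2=(1-\tau)\sigma_L(\kappa,\omega_j)$. The last hypothesis of Lemma 5.1 therefore holds as soon as $\sigma_L(\kappa,\omega_j)>2\gamma$.

By Lemma 3.1 we have $\sigma_j\le L^2/(\pi j)^2$, so only finitely many $j$ satisfy $\sigma_j>2\gamma$. For each of these choose a kernel which nearly attains $\sigma_j$. Lemma 5.1 gives
$$G_{\mathcal F}(\gamma)^2\ge\Big(1-\frac1L\Big)\sum_{j:\,\sigma_j>2\gamma}\sigma_j.$$
The omitted terms sum to at most $\sum_j\min\{2\gamma,L^2/(\pi j)^2\}=O(L\sqrt\gamma)$. For small $\gamma$ this is at most $1/L\le\Sigma_{\mathcal F}(L)/L$, and the claim follows. □

### 5.2 The Upper Bound

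Two probability measures have little overlap where the ratio of their densities is large. For this reason a spectral measure can be smoothed at scale $1/L$ almost without changing the kernel.

Fix an even real Schwartz function $V$ whose Fourier transform $\hat V$ takes values in $[0,1]$ and equals one on $[-6,6]$. Put $V_L(\lambda)=LV(L\lambda)$.

**Lemma 5.2** *Let $\gamma<1/2$ and let $W\ge0$ be even and integrable. Suppose that every $\kappa\in\mathcal F$ is a sum $\kappa'+\kappa''$ of non-negative measures with $\kappa'*V_L+\kappa''\le W\,d\lambda$. Then $G_{\mathcal F}(\gamma)^2\le\|W\|_1/(1-2\gamma)$.*

**Proof:** Convolving $H_\lambda(P,Q)$ with $V_L$ in the variable $\lambda$ multiplies its integrand by $\hat V(\log(p/q)/L)$. This factor differs from one only where $|\log(p/q)|>6L$, and there $\sqrt{pq}\le\gamma^3(p+q)$. So $H_\lambda(P,Q)$ changes by at most $2\gamma^3$.

For admissible $c$, the function $S(\lambda)=\sum c_Pc_QH_\lambda(P,Q)$ is non-negative and satisfies $|S-S*V_L|\le2\gamma^3$. For $K\in\mathcal F$ it follows that
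$$\|c\|_K^2=\int S\,d\kappa\le\int S\,W\,d\lambda+2\gamma^3=\|W\|_1\|c\|_{K^*}^2+2\gamma^3,$$
where $K^*$ is the kernel (3) with spectral density $W/\|W\|_1$. If $\rho_K(Z)\ge\gamma$, the left side is at least $\gamma^2$. Minimizing over $c$ proves the lemma. □

We can now prove the upper bound of Theorem 5.1.

**Proof:** The intervals $I_j=[\omega_j-\pi/L,\omega_j+\pi/L]$ cover $\mathbb R$, and (4) gives $\kappa(I_j)\le\frac{\pi^2}4\sigma_j$ for all $\kappa\in\mathcal F$. Apply Lemma 5.2 with $\kappa''=0$ and
$$W(\lambda)=\frac{\pi^2}4\sum_j\sigma_j\sup_{\lambda'\in I_j}|V_L(\lambda-\lambda')|.$$
This function is even because $\sigma_j=\sigma_{-j}$. The integral of each supremum is an absolute constant, so $\|W\|_1\le C\,\Sigma_{\mathcal F}(L)$. □

## 6 Three Families

We first show that Theorem 4.1 is optimal among all kernels, up to a constant factor.

**Theorem 6.1 (All monotone kernels)** *Let $\mathcal F$ be the family of all monotone kernels. Then for all sufficiently small $\gamma$,*
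$$\tfrac1{12}\log(1/\gamma)\le G_{\mathcal F}(\gamma)^2\le(1+o(1))\log(1/\gamma).$$

**Proof:** The upper bound is (6). For the lower bound let $\omega\in\mathbb R$ and consider the basis kernel
$$k(u,v)=\sqrt{uv}\;\frac{1+4\omega^2+\cos(\omega\log(u/v))}{2+4\omega^2}.$$
It is monotone, because $w(t)$ is a positive multiple of $1+\cos\omega t$. Its spectral measure has mass at least $1/(4+8\omega^2)$ at $\omega$. Hence
$$\Sigma_{\mathcal F}(L)\ge\sum_j\frac1{4+8\omega_j^2}\sim\frac L{2\pi}\int\frac{d\omega}{4+8\omega^2}=\frac L{8\sqrt2}.$$
Since $8\sqrt2<12$, the claim follows from Theorem 5.1. □

For the family used in the experiments of [7] we also obtain the exact constant.

**Theorem 6.2 (One-parameter family)** *Let $\mathcal F=\{K_{\alpha|1}:\alpha\in\mathcal A\}$. Then, as $\gamma\to0$,*
$$G_{\mathcal F}(\gamma)^2=\frac1\pi\log\log(1/\gamma)+O(1).$$

**Proof:** For the upper bound let $\kappa'$ be the restriction of $\kappa$ to $[-1/L,1/L]$. Note that $\delta/(\pi(\delta^2+\lambda^2))\le1/(2\pi|\lambda|)$. By Lemma 3.2, the hypothesis of Lemma 5.2 holds for a suitable $C$ with
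$$W(\lambda)=\sup_{|\lambda'|\le1/L}|V_L(\lambda-\lambda')|+\frac{1_{1/L\le|\lambda|\le1}}{2\pi|\lambda|}+\frac C{1+\lambda^2}.$$
This function has integral $\frac1\pi\log L+O(1)$.

For the lower bound let $1\le|j|\le L/(8\pi)$, and take $\alpha=\frac12+\delta$ with $\delta=|\omega_j|\le\frac14$. The function $\operatorname{sinc}^2$ in (4) has integral $2\pi/L$. By Lemma 3.2 we may therefore replace $g_\alpha$ in (4) by the Cauchy density, with an error $O(1/L)$. This replaces $\phi(t)$ by $e^{-\delta|t|}$. With $z=(1+i)\delta$ we get
$$\sigma_j\ge\frac2L\operatorname{Re}\Big(\frac1z-\frac{1-e^{-zL}}{Lz^2}\Big)-\frac CL\ge\frac1{2\pi|j|}-\frac C{j^2}-\frac CL.$$
Summing over both signs of $j$ gives $\Sigma_{\mathcal F}(L)\ge\frac1\pi\log L-O(1)$, and Theorem 5.1 applies. □

Without monotonicity the gain can be infinite, already within the two-parameter family of [7]. The proof uses the classical martingale bound on the height of a separated tree in a Hilbert ball, see [11].

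**Proposition 6.1 (Two-parameter family)** *If $\mathcal F$ contains $K_{\infty|\beta}$ for all $1\le\beta<\infty$, then $G_{\mathcal F}(\gamma)=\infty$ for every $\gamma\le1/2$. Measures on two points suffice.*

**Proof:** For $u>v\geq0$ we have $M_\beta(u,v)=2^{-1/\beta}u\,(1+(v/u)^\beta)^{1/\beta}$, so $d^2_{\infty|\beta}(u,v)\to u$ as $\beta\to\infty$. Identify $s\in(0,1)$ with $(s,1-s)$. For $s\neq t$ we get $D^2_{\infty|\beta}(s,t)\to1+|s-t|>1$.

For fixed $\beta$ the feature map is continuous. Hence every open interval contains two disjoint open subintervals such that each training set with one class in either of them has margin at least $1/2$ for some $K_{\infty|\beta}$.

Iterate this to obtain a binary tree of intervals of depth $n$, and choose one point in each leaf. Let $\Phi$ be any feature map with $\|\Phi\|\le1$, and let $\rho$ be the infimum of its margins on $\mathcal Z_{\mathcal F}(\gamma)$. Assign to each node the average of $\Phi$ over the leaves below it. Along a uniformly random path these averages form a martingale. The norm of each increment is half the distance between the averages of two siblings, and so is at least $\rho$. Orthogonality of the increments gives $n\rho^2\le1$. As $n$ is arbitrary, $\rho=0$. □

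### 6.1 Interpretation

- The usual margin bounds depend on $\gamma^{-2}$. Always using histogram intersection increases this quantity by at most a factor $(1+o(1))\log(1/\gamma)$ over the best monotone kernel, whatever the number of bins.
- The unbounded part of the gain in the family $K_{\alpha|1}$ comes from parameters just above the Hellinger value $1/2$. A fixed finite set of parameters has bounded gain, since the average of $n$ kernels loses at most a factor $\sqrt n$.
- The lower bounds allow arbitrary kernels, whereas the upper bounds use kernels of the form (3). Thus in the worst case of Theorem 6.2, Gaussian transforms and structural kernels cannot improve even the leading constant.

## 7 Conclusion

We determined the gain in margin from model selection in any family of monotone covariant kernels, for small margins and up to an absolute constant. Its square is of order $\log(1/\gamma)$ for all monotone kernels, and total variation attains this order. For the one-parameter family of Hein and Bousquet the square is $\frac1\pi\log\log(1/\gamma)+O(1)$, and for their two-parameter family the gain is infinite. These are worst-case statements about hard margins, and they do not predict the test error on a given data set. The exact constant in Theorem 6.1 remains open, as does the gain for a bounded number of bins.
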